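# Query-Efficient Spectrum Estimation and the Complexity of Testing Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a data or kernel matrix shows whether a low-dimensional model is worth fitting, but the matrix is often too large to read. We determine, up to logarithmic factors, how many entries of a bounded matrix are needed for several basic spectral tasks. Our main algorithm estimates all normalized squared singular values to accuracy $\delta$ from $\tilde O(\delta^{-2})$ non-adaptively chosen entries, which is essentially the cost of estimating the mean entry. It follows that stable rank at most $d$ can be tested with $\tilde O(d^2/\epsilon^2)$ queries when $d\gtrsim\log(2/\epsilon)$. This improves the $\tilde O(d^3/\epsilon^4)$ bound of Balcan, Li, Woodruff and Zhang, and we show that it is optimal even among adaptive testers. We also answer a question of Bhattacharjee, Dexter, Drineas, Musco and Ray on approximating all eigenvalues of a bounded $n\times n$ matrix to within $\epsilon n$. The query complexity is $\tilde\Theta(\epsilon^{-2})$ for positive semidefinite matrices and $\tilde\Theta(\epsilon^{-4})$ for general symmetric matrices.

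## 1 Introduction

Principal component analysis, kernel methods and matrix completion work well when a few directions carry much of the energy of a matrix. A standard measure of this is the stable rank $\operatorname{srank}(A)=\|A\|_F^2/\|A\|^2$. When entries are expensive to obtain, one would like to check this quantity, or the whole spectrum, before running a learning algorithm. For matrices with bounded entries, the number of queries needed does not depend on the size of the matrix.

The correct number, however, has remained open. Balcan et al. (2019) test whether the stable rank is at most $d$ with $\tilde O(d^3/\epsilon^4)$ queries, and they prove a non-adaptive lower bound of $\tilde\Omega(d^2/\epsilon^2)$. For approximating all eigenvalues to within $\epsilon n$, a random principal submatrix with $\tilde O(\epsilon^{-4})$ entries suffices (Swartworth and Woodruff, 2025), while the lower bound for unrestricted queries is $\Omega(\epsilon^{-2})$. Bhattacharjee et al. (2023) ask whether general query patterns can attain $\tilde O(\epsilon^{-2})$, a question they leave open even for positive semidefinite (PSD) matrices.

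The obstacle to better upper bounds is bias. An accurate estimate must involve many rows and columns, so a small budget allows only a few entries from each. The sample then behaves like the true matrix plus noise, and the noise pushes the large eigenvalues outward. We remove this bias in two stages. A pilot sample finds a low-dimensional subspace that only roughly captures the leading directions. The Schur complement onto that subspace describes the large eigenvalues exactly, and products of independent samples estimate each term of its geometric expansion without bias.

Our contributions are the following.

1. We estimate all normalized squared singular values of a bounded matrix to accuracy $\delta$ with $\tilde O(\delta^{-2})$ non-adaptive queries.
2. We obtain the same bound for the normalized eigenvalues of a bounded PSD matrix. This answers the PSD case of the question of Bhattacharjee et al. affirmatively.
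3. We prove that general symmetric matrices require $\tilde\Omega(\epsilon^{-4})$ queries, even adaptive ones. This answers the general case negatively.
4. We show that stable rank testing has query complexity $\tilde\Theta(d^2/\epsilon^2)$, with or without adaptivity. The lower bound holds for all $d\ge2$, and the upper bound assumes $d\ge C\log(2/\epsilon)$.

## 2 Related Work

**Testing spectral properties.** Li et al. (2014) study stable rank for matrices with bounded rows. Balcan et al. (2019) introduce the bounded entry model used here, and Bakshi et al. (2020) test positive semidefiniteness in it. Balcan et al. also give a stable rank tester that uses $\tilde O(d^{2.5}/\epsilon^2)$ general linear measurements. An entry query is such a measurement, so our result improves that bound as well.

**Spectra from sampled entries.** For PSD matrices, a principal submatrix with $O(\epsilon^{-4})$ entries gives accuracy $\epsilon n$ (Rosasco et al., 2010; Bhattacharjee et al., 2023). Applying standard Nyström bounds (Bach, 2013; Rudi et al., 2015) to that submatrix lowers the cost to $\tilde O(\epsilon^{-3})$, the best bound that we know to follow from earlier work. We use Nyström projection and entrywise sparsification (Achlioptas and McSherry, 2007) as components.

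**Bias removal.** The displacement of outlying eigenvalues by noise, and its analysis through a small matrix equation, are standard in random matrix theory (Benaych-Georges and Nadakuditi, 2011). Kong and Valiant (2017) and Khetan and Oh (2019) estimate spectral moments without bias using products of distinct observations. Chen et al. (2021) and Bordenave et al. (2023) show that asymmetric sampling reduces bias for low-rank matrices. Expanding around a pilot estimate is the principle behind higher-order influence functions (Robins et al., 2008). Our estimator combines these ideas and needs no assumption on rank, incoherence or eigenvalue gaps.

**Lower bounds.** Spiked Gaussian matrices are known to be hard for non-adaptive linear sketches (Li and Woodruff, 2016; Swartworth and Woodruff, 2023), and they underlie the lower bound of Balcan et al. Kacham and Woodruff (2023) treat linear measurements with few rounds of adaptivity. We use an instance of the same type and allow every entry query to depend on all previous answers.

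## 3 Analyzing the Query Cost of Stable Rank

This section relates distance from low stable rank to a numerical margin, and then shows how many queries any algorithm needs.

**Notation and problem setup.** For $A\in[-1,1]^{m\times n}$, let
$$\mu_i(A)=\frac{\sigma_i(A)^2}{mn},\qquad f(A)=\frac{\|A\|_F^2}{mn}=\sum_i\mu_i(A)\le1 .$$
Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order, and nonnegative spectra are padded with zeros. We write $\|X\|$ for the operator norm and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. The letters $C,c$ denote positive absolute constants that may change from line to line. With the convention $\operatorname{srank}(0)=0$, we have $\operatorname{srank}(A)\le d$ exactly when $f(A)\le d\mu_1(A)$.

A matrix $A\in[-1,1]^{n\times n}$ is *$(d,\epsilon)$-far* if every matrix in $[-1,1]^{n\times n}$ that differs from it in at most an $\epsilon/d$ fraction of entries has stable rank above $d$. The scale $\epsilon/d$ is natural because overwriting $\lceil n/d\rceil$ rows with ones always gives stable rank at most $d$. A *tester* must accept matrices of stable rank at most $d$ and reject $(d,\epsilon)$-far matrices, each with probability at least $2/3$. An algorithm is *non-adaptive* if it chooses all query positions before reading any entry.

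### 3.1 Spectral Margin of Far Matrices

**Proposition 3.1.** *There are $C,c>0$ such that, if $\epsilon\in(0,1)$, $d\ge C\log(2/\epsilon)$, $n\ge 2d/\epsilon$ and $A$ is $(d,\epsilon)$-far, then*
$$f(A)-d\mu_1(A)\ \ge\ \frac{c\,\epsilon}{\log(d/\epsilon)} .$$

The proof is in Appendix A.2. Like Balcan et al. (2019), we overwrite rows so that they align with the top singular vector. We edit only one level set of that vector, which keeps the edit efficient when the vector is localized. The proposition reduces testing to estimating $\mu_1$ to accuracy about $\epsilon/d$.

### 3.2 Limits of Adaptive Queries

Consider two laws for a real array $Y$ with $r$ columns and any number of rows. Under $P_0$, the entries are independent $N(0,1)$ variables. Under $P_1$,
$$Y_{xj}=\beta\,\zeta_x\,\omega_j+g_{xj},$$
where $\omega$ is uniform on $\{\pm1\}^r$, all $\zeta_x$ and $g_{xj}$ are $N(0,1)$, and these variables are independent.

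**Proposition 3.2.** *There is $c_0\in(0,1/4)$ with the following property. If $r\beta^2\le c_0$ and $q\le c_0\beta^{-4}/\log^2(1/\beta)$, then the transcripts of any adaptive $q$-query algorithm under $P_0$ and $P_1$ are within total variation distance $1/10$.*

Taking signs and repeating columns turns these arrays into bounded matrices.

**Theorem 3.3 (Adaptive lower bounds).** *Let $\epsilon$ be smaller than an absolute constant, let $d\ge2$, and let $n$ be a sufficiently large even integer, depending on $d$ and $\epsilon$.*

*(a) Every stable rank tester makes $\Omega\big(d^2\epsilon^{-2}/\log^3(d/\epsilon)\big)$ queries.*

*(b) Every algorithm that, with probability $2/3$, approximates the largest eigenvalue of a symmetric matrix in $[-1,1]^{n\times n}$ to within $\epsilon n$ makes $\Omega\big(\epsilon^{-4}/\log^2(1/\epsilon)\big)$ queries.*

Part (b) matches the upper bound of Swartworth and Woodruff (2025) up to logarithmic factors. The usual second moment calculation needs a fixed query pattern, so we argue differently. Whatever the algorithm does, the posterior law of $\omega$ is an Ising model. With high probability its interaction matrix stays small, and then the queries contribute only about $\beta^4$ each to the divergence. The proofs are in Appendices A.3 and A.4.

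## 4 Debiased Spectrum Estimation

### 4.1 The Algorithm

Let $H$ be symmetric, let $U$ have orthonormal columns, and put $Q=I-UU^\top$. For $z>\|QHQ\|$, define
$$F(z)=U^\top HU+U^\top HQ(zI-QHQ)^{-1}QHU=\sum_{j\ge1}z^{1-j}M_j,\qquad M_j=U^\top H(QH)^{j-1}U. \tag{1}$$
The matrices $H$ and $F(z)$ have the same number of eigenvalues above $z$ (Lemma B.3). If $H_1,H_2,\dots$ are independent of each other and of $U$, and each has mean $H$, then $U^\top H_1QH_2\cdots QH_jU$ has mean $M_j$ given $U$. We call such matrices *copies* of $H$.

> **Algorithm 1.** Input: accuracy $\delta$.
>
> For each scale $\tau\in\{\delta,2\delta,4\delta,\dots\}\cap[\delta,1]$:
>
> 1. Set $\rho=\delta/(100\tau)$ and $L=\lceil\log_2(1/\rho)\rceil$.
> 2. Draw a pilot copy $H_0$ and compute $U$ from it.
> 3. Repeat $R$ times: draw fresh copies $H_1,\dots,H_L$ and form $U^\top H_1QH_2\cdots QH_jU$ for each $j\le L$. Let $\hat M_j$ be the symmetric part of the average over the repetitions.
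> 4. For each multiple $t\le1$ of $\delta$ in $[\tau,2\tau)$, set $z=z(t)$. Let $\hat N(t)$ be the number of eigenvalues of $\hat F(z)=\sum_{j\le L}z^{1-j}\hat M_j$ that exceed $z$.
>
> Return $\hat\mu_i=\max\{t:\hat N(t)\ge i\}$, with $\max\emptyset=0$.

It remains to specify $H$, its copies, $U$, $R$ and $z(t)$. Put $\ell=\log(1/\delta)$, and let $C$ be a sufficiently large constant.

**Data matrices.** Choose $s=\lceil50\ell/(\tau\rho^2)\rceil$ row indices and $s$ column indices of $A$, independently and uniformly. They define a submatrix $B$, which we do not read in full. Set
$$H=\frac1s\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},$$
and let $\mathcal H$ be the convex set of all matrices of this form with $B\in[-1,1]^{s\times s}$. A copy is the average of $q=\lceil Cs\ell/\tau\rceil$ independent draws of
$$Z=sB_{xy}\big(e_xe_{s+y}^\top+e_{s+y}e_x^\top\big),\qquad (x,y)\text{ uniform in }[s]^2. \tag{2}$$
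For the pilot, find any $G\in\mathcal H$ with $\|G-H_0\|\le\sqrt\tau/32$, and declare failure if there is none. The columns of $U$ are the eigenvectors of $G$ whose eigenvalues exceed $\sqrt\tau/16$ in absolute value. We use $R=1$ and $z(t)=\sqrt t$.

**Kernel matrices.** Write a PSD matrix $K\in[-1,1]^{n\times n}$ as $K_{xy}=\langle\phi_x,\phi_y\rangle$, where $\|\phi_x\|\le1$. Then $H=\frac1n\sum_x\phi_x\phi_x^\top$ has the same nonzero eigenvalues as $K/n$. A copy is $H_l=\Phi_l\Phi_l^\top/b$, where the columns of $\Phi_l$ are the vectors $\phi_x$ of $b=\lceil C\ell/\tau\rceil$ independent uniform indices. The columns of $U$ are an orthonormal basis of the range of $\Phi_0$. We use $R=\lceil C\ell/\rho^2\rceil$ and $z(t)=t$.

The vectors $\phi_x$ are never needed explicitly. Each $K_{l,l'}=\Phi_l^\top\Phi_{l'}$ is a $b\times b$ block of $K$, and $U=\Phi_0V$ for a matrix $V$ computed from $K_{0,0}$. Hence
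$$U^\top\Phi_l=V^\top K_{0,l},\qquad \Phi_l^\top Q\Phi_{l+1}=K_{l,l+1}-K_{l,0}VV^\top K_{0,l+1},$$
and one repetition reads $O(Lb^2)$ entries.

### 4.2 Accuracy and Query Complexity

**Theorem 4.1 (Spectrum estimation).** *Let $\delta$ be smaller than an absolute constant. Algorithm 1 is non-adaptive and satisfies the following.*

*(a) For $A\in[-1,1]^{m\times n}$, it reads $O(\delta^{-2}\log^4(1/\delta))$ entries. With probability at least $0.9$, $|\hat\mu_i-\mu_i(A)|\le2\delta$ for all $i$.*

*(b) For PSD $K\in[-1,1]^{n\times n}$, it reads $O(\delta^{-2}\log^5(1/\delta))$ entries. With probability at least $0.9$, $|\hat\mu_i-\lambda_i(K)/n|\le2\delta$ for all $i$.*

The exponent is optimal in both parts, by a standard example. Take the matrix $aa^\top$, where $a$ has independent Bernoulli$(p)$ coordinates and $p\in\{1/2,\,1/2+10\delta\}$. For large $n$, either estimate determines $p$. A query involves at most two coordinates of $a$, so $\Omega(\delta^{-2})$ queries are necessary.

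Combining part (a) with Proposition 3.1 gives a tester that matches Theorem 3.3(a) up to logarithmic factors.

**Theorem 4.2 (Stable rank testing).** *For $\epsilon\in(0,1)$, $d\ge C\log(2/\epsilon)$ and every $n$, there is a non-adaptive stable rank tester that makes $O(d^2\epsilon^{-2}\log^6(d/\epsilon))$ queries.*

Both theorems are proved in Appendix B.

## 5 Conclusion

Up to logarithmic factors, the squared singular values of a bounded data matrix and the eigenvalues of a bounded kernel matrix are as cheap to estimate as a single mean. Together with the adaptive lower bounds, this determines the query complexity of eigenvalue approximation, and that of stable rank testing for $d\ge C\log(2/\epsilon)$. We have not optimized the logarithmic factors. For smaller $d$, our estimator and lower bound still apply, but Proposition 3.1 does not, and we leave the testing complexity in that range open.

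## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. *FOCS*, 2020.
- M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. *SODA*, 2019. arXiv:1810.08171.
- R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *ICALP*, 2023.
- C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.
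- Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 2021.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.
- A. Khetan and S. Oh. Spectrum estimation from a few entries. *JMLR*, 2019.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- Y. Li, Z. Wang, and D. P. Woodruff. Improved testing of low rank matrices. *KDD*, 2014.
- Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.
- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *JMLR*, 2010.
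- A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
- W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023.
- W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. *SODA*, 2025.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## Appendix A: Proofs of the Margin and Lower Bounds

In Appendices A.2 and A.4 only, vectors in $\mathbb R^n$ are treated as functions on $[n]$ with the uniform measure. Thus $\langle u,v\rangle=\mathbb E[uv]$, $\|v\|^2=\mathbb E[v^2]$ and $(Av)(x)=\mathbb E_y[A_{xy}v(y)]$. In this notation, $\mu_1(A)=\max_{\|v\|=1}\|Av\|^2$.

### A.1 Useful Lemmas

**Lemma A.1 (Gross, 1975).** *If a law $P$ on $\mathbb R$ has a smooth positive density $h$ with respect to $N(0,1)$, then $\mathrm{KL}(P\,\|\,N(0,1))\le\frac12\mathbb E_P[((\log h)')^2]$.*

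**Lemma A.2 (Gaussian case of Tropp, 2011, Theorem 2.3).** *Let $g_t$ be $N(0,1)$ conditionally on the past, and let $D_t$ be predictable symmetric $r\times r$ matrices. For $a,v>0$,*
$$\Pr\Big(\exists t:\ \Big\|\sum_{i\le t}g_iD_i\Big\|\ge a\ \text{ and }\ \Big\|\sum_{i\le t}D_i^2\Big\|\le v\Big)\le2r\,e^{-a^2/(2v)}.$$

**Lemma A.3 (cf. Bauerschmidt and Bodineau, 2019).** *Let $J$ be symmetric with $\|J\|\le1/4$. If $\omega\in\{\pm1\}^r$ has law proportional to $\exp(\omega^\top J\omega/2)$, then $\|\mathbb E\,\omega\omega^\top\|\le2$.*

*Proof.* Let $S=(J+I/4)^{1/2}$, so that $\|S\|^2\le1/2$. Put $w=S\omega+g$ with an independent $g\sim N(0,I)$. The density of $w$ is proportional to $e^{-\|w\|^2/2}\prod_i\cosh((Sw)_i)$. It is $\frac12$-strongly log-concave, so its Poincaré constant is at most $2$.

Given $w$, the coordinates of $\omega$ are independent with means $\tanh((Sw)_i)$. For a unit vector $a$, the conditional variance of $\langle a,\omega\rangle$ is thus at most $1$, and its conditional mean is $\|S\|$-Lipschitz in $w$. Therefore $\operatorname{Var}\langle a,\omega\rangle\le1+2\|S\|^2\le2$. Finally, $\mathbb E\omega=0$ by symmetry. ∎

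### A.2 Proof of Proposition 3.1

Put $\eta=\epsilon/d$, $\theta^2=\mu_1(A)$ and $\gamma=f(A)-d\theta^2$. Since $A$ is far, $\gamma>0$, and so $\theta^2<1/d$. By the assumption on $d$, we may take $\theta$ to be smaller than any fixed constant.

**Case 1: $\theta^2\le\eta/8$.** Overwrite $\lfloor\eta n\rfloor$ rows with ones. These rows form a fraction $\alpha\in[\eta/2,\eta]$ of all rows. The new matrix $A'$ has $\mu_1(A')\ge\alpha$ and $f(A')\le f(A)+\alpha$. Farness gives $f(A)>(d-1)\alpha\ge\epsilon/4$, and hence $\gamma\ge\epsilon/8$.

**Case 2: $\theta^2>\eta/8$.** Let $u,v$ be unit vectors with $\langle u,Av\rangle=\theta$, and put $b=\sqrt{2/\theta}$. Write $u=u_++u_-$ with $u_+=u\mathbf 1\{|u|>b\}$, and split $v$ in the same way. Both $\mathbb E|u_+|$ and $\mathbb E|v_+|$ are at most $1/b$, so
$$\theta=\langle u_+,Av_+\rangle+\langle u_-,Av\rangle+\langle u_+,Av_-\rangle\le\theta/2+\theta\|u_-\|+\theta\|v_-\|.$$
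After transposing $A$ if necessary, we have $\|v_-\|^2\ge1/16$.

The coordinates with $|v|\le1/8$ contribute at most $1/64$ to this quantity. Cover $(1/8,b]$ by $\Lambda\le C\log(1/\theta)$ intervals of the form $(a,2a]$. For one of them, the set $I=\{y:a<|v(y)|\le\min(2a,b)\}$ satisfies $\mathbb E[v^2\mathbf 1_I]\ge1/(32\Lambda)$.

Put $p=|I|/n$ and $h=\mathbb E[|v|\mathbf 1_I]$. Then $h\ge pa$, $h\ge1/(64a\Lambda)$ and $h\ge1/(32b\Lambda)$. Since $\theta$ is small, these bounds give
$$h^2\ge\frac p{64\Lambda},\qquad h^2\ge\frac{\theta}{2048\Lambda^2}\ge16\theta^2 .$$
By Cauchy–Schwarz, $p\ge h^2>2\eta$.

Select the $\lfloor\eta n/p\rfloor$ rows with the smallest values of $(Av)(x)^2$. They form a fraction $\alpha\in[\eta/(2p),\eta/p]$ of all rows. In each selected row, replace the entries indexed by $I$ with $\pm\operatorname{sign}v$, choosing the overall sign so that $|(A'v)(x)|\ge h$. This changes at most an $\eta$ fraction of entries. Hence $f(A')\le f(A)+\eta$, while
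$$\mu_1(A')\ge(1-\alpha)\theta^2+\alpha h^2\ge\theta^2+\frac{\alpha h^2}2\ge\theta^2+\frac\eta{256\Lambda}.$$
Farness gives $0<f(A')-d\mu_1(A')\le\gamma+\eta-\epsilon/(256\Lambda)$.

Since $\theta^2>\eta/8$, we have $\Lambda\le C\log(d/\epsilon)$. The assumption on $d$, with a large enough constant, ensures $d\ge512\Lambda$. Therefore $\gamma\ge\epsilon/(512\Lambda)$. ∎

### A.3 Proof of Proposition 3.2

In this proof, $\ell=\log(1/\beta)$ and the constants $C$ do not depend on $c_0$. Note that $\beta^2\le c_0$ and $qr\le\beta^{-6}$.

We may assume that the algorithm is deterministic and reads exactly $q$ distinct cells $(x_t,j_t)$. Given $\omega$, the rows are independent and identically distributed. By numbering rows in order of first use, we may therefore assume that the array is $q\times r$.

Let $Y_t$ be the $t$-th answer, and let $\mathcal F_t$ be generated by the first $t$ answers. Let $k_x(t)$ count the entries read from row $x$ by time $t$. Let $y_{x,k}\in\mathbb R^r$ hold the first $\min(k,k_x(q))$ entries read from row $x$, in their own positions, with zeros elsewhere. Define
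$$a_k=\frac{\beta^2}{1+k\beta^2},\qquad J_t=\operatorname{off}\Big(\sum_xa_{k_x(t)}\,y_{x,k_x(t)}\,y_{x,k_x(t)}^\top\Big),$$
where $\operatorname{off}$ sets the diagonal to zero. For PSD $M$, we have $\|\operatorname{off}(M)\|\le\|M\|$.

Suppose that query $t$ reads column $j$ of a row whose $k$ previously read entries form the vector $y$. Since $a_k-a_{k+1}=a_ka_{k+1}$,
$$J_t-J_{t-1}=a_{k+1}Y_t\,(ye_j^\top+e_jy^\top)-a_ka_{k+1}\operatorname{off}(yy^\top). \tag{3}$$

**Step 1: $J_t$ stays small under $P_0$.** For a nonempty set $S$ of rows and $\kappa\in[r]^S$, let $Y_{S,\kappa}$ be the matrix with rows $y_{x,\kappa_x}$, $x\in S$. For fixed unit vectors $u\in\mathbb R^S$ and $v\in\mathbb R^r$,
$$u^\top Y_{S,\kappa}v=\sum_tu_{x_t}v_{j_t}\mathbf 1\{x_t\in S,\ k_{x_t}(t)\le\kappa_{x_t}\}\,Y_t .$$
The coefficients are predictable, and their squares sum to at most $1$ because the cells are distinct. The sum therefore exceeds $a>0$ with probability at most $e^{-a^2/2}$.

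Take $1/4$-nets for $u$ and $v$, which give at most $9^{|S|+r}$ pairs. There are at most $(qr)^{|S|}$ choices of $(S,\kappa)$ of each size. By a union bound and Markov's inequality, with probability at least $0.98$,
$$\|Y_{S,\kappa}\|^2\le C(|S|\ell+r)\ \text{ for all }S,\kappa,\qquad\text{and}\qquad\sum_tY_t^2\le100q. \tag{4}$$

Put $k_*=\lceil\beta^{-2}/\ell\rceil$. Define $J_t^*$ like $J_t$, with $k_x(t)$ replaced by $\min(k_x(t),k_*)$. At most $q/k_*\le c_0\beta^{-2}/\ell$ rows are read more than $k_*$ times. On the event (4), it follows that
$$\|J_t-J_t^*\|\le C\beta^2(c_0\beta^{-2}+r)\le Cc_0\quad\text{for all }t.$$

The increment of $J_t^*$ is given by (3) when $k<k_*$, and it is zero otherwise. Let $\Gamma$ be the sum of $yy^\top$ over the queries with $k<k_*$. Let $S_k$ be the set of rows read more than $k$ times, so that $\sum_k|S_k|\le q$. On the event (4),
$$\|\Gamma\|\le\sum_{1\le k<k_*}\Big\|\sum_{x\in S_k}y_{x,k}y_{x,k}^\top\Big\|\le C(q\ell+k_*r)\le Cc_0\beta^{-4}/\ell .$$
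Hence the second terms in (3) contribute at most $\beta^4\|\Gamma\|\le Cc_0$ to $\|J_t^*\|$, at every time.

The first terms have the form $Y_tD_t$ with predictable $D_t$. Since $y\perp e_j$,
$$D_t^2\preceq\beta^4\big(yy^\top+\|y\|^2e_je_j^\top\big).$$
A fixed column is read at most once in each row, so the sum of the matrices $\|y\|^2e_je_j^\top$ has norm at most $\sum_tY_t^2$. On the event (4), we get $\|\sum_tD_t^2\|\le Cc_0/\ell$. By Lemma A.2, the probability that (4) holds and some partial sum of $\sum_tY_tD_t$ has norm at least $1/16$ is at most $2r\exp(-\ell/(Cc_0))$. This is at most $0.01$ for small $c_0$. Combining the three contributions gives
$$P_0\Big(\max_t\|J_t\|>1/8\Big)\le0.03. \tag{5}$$

**Step 2: the stopped transcripts are close.** Let $T$ be the first time that $\|J_t\|>1/8$, with $T=q$ if there is no such time. Let $\mathcal D$ be the divergence $\mathrm{KL}(P_1\|P_0)$ restricted to $\mathcal F_T$, and put $\xi_t=\zeta_{x_t}\omega_{j_t}$.

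Under $P_1$, the conditional density of $Y_t$ with respect to $N(0,1)$ is
$$h(y)=\mathbb E_1\big[e^{\beta\xi_ty-\beta^2\xi_t^2/2}\mid\mathcal F_{t-1}\big],$$
and Bayes' rule gives $(\log h)'(Y_t)=\beta\,\mathbb E_1[\xi_t\mid\mathcal F_t]$. The chain rule, Lemma A.1 and conditional Jensen's inequality yield
$$\mathcal D\le\frac{\beta^2}2\mathbb E_1\sum_{t\le T}\mathbb E_1[\xi_t\mid\mathcal F_t]^2\le\frac{\beta^2}2\mathbb E_1\sum_{t\le T}\mathbb E_1[\xi_t\mid\mathcal F_T]^2\le\frac{\beta^2}2\mathbb E_1\sum_x\big\|\mathbb E_1[\zeta_x\omega\mid\mathcal F_T]\big\|^2. \tag{6}$$
The middle step uses $\{t\le T\}\in\mathcal F_{t-1}$. The last step uses that the cells are distinct.

Write $k_x=k_x(T)$ and $y_x=y_{x,k_x}$. As a function of $(\zeta,\omega)$, the likelihood of the stopped transcript is proportional to
$$\prod_x\exp\big(\beta\zeta_x\langle\omega,y_x\rangle-k_x\beta^2\zeta_x^2/2\big).$$
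Integrating out $\zeta$ shows that the posterior of $\omega$ is proportional to $\exp(\omega^\top J_T\omega/2)$. The same formula gives $\mathbb E_1[\zeta_x\mid\omega,\mathcal F_T]=(a_{k_x}/\beta)\langle\omega,y_x\rangle$. With $\Sigma=\mathbb E_1[\omega\omega^\top\mid\mathcal F_T]$, we obtain
$$\mathbb E_1[\zeta_x\omega\mid\mathcal F_T]=(a_{k_x}/\beta)\,\Sigma y_x .$$
Let $\bar Y$ be the largest absolute entry of the array. Since $a_k\le\beta^2$, (6) gives
$$\mathcal D\le\tfrac12\beta^4q\,\mathbb E_1\big[\|\Sigma\|^2\bar Y^2\big].$$

Suppose that $\bar Y^2\le100\ell$. For small $c_0$, every increment (3) then has norm at most
$$(\beta^2\sqrt r+\beta^4r)\bar Y^2\le200\beta\ell\le1/8 .$$
Thus $\|J_T\|\le1/4$, and Lemma A.3 gives $\|\Sigma\|\le2$.

In all cases $\|\Sigma\|\le r$. Each entry of the array is a centered Gaussian with variance at most $2$, so
$$r^2\,\mathbb E_1\big[\bar Y^2\mathbf 1\{\bar Y^2>100\ell\}\big]\le Cqr^3\ell\,e^{-25\ell}\le1 .$$
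It follows that $\mathcal D\le C\beta^4q\ell\le Cc_0$.

On $\{T=q\}$, the stopped transcript is the full transcript. By (5) and Pinsker's inequality, the total variation distance between the full transcripts is at most $0.03+\sqrt{\mathcal D/2}$. This is at most $1/10$ for small $c_0$. ∎

### A.4 Proof of Theorem 3.3

Let $w<1/2$ be a multiple of $1/n$, and put $r=\lceil1/w\rceil\ge3$. Split the $n$ columns into $r$ groups of relative sizes $w_1=\dots=w_{r-1}=w$ and $w_r\le w$. For a column $y$ in group $j$, set $A_{xy}=\operatorname{sign}Y_{xj}$. Then $f(A)=1$, and a query to $A$ can be answered with one query to $Y$.

Fix a tolerance $\nu\in(0,1)$. In both parts below, $r$ stays bounded as $n$ grows. For large $n$, with probability at least $0.99$, every sign pattern in $\{\pm1\}^r$ occurs among the rows with frequency within a factor $1\pm\nu$ of its probability given $\omega$. We work on this event.

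Under $P_0$ the patterns are uniform, so
$$\mu_1(A)\le(1+\nu)w. \tag{7}$$
Under $P_1$ and given $\omega$, the signs in columns $i\ne j$ of $Y$ have correlation $\omega_i\omega_j\varrho$, where $\varrho=\frac2\pi\arcsin\frac{\beta^2}{1+\beta^2}\ge\beta^2/2$. Use the test vector proportional to $\omega_j$ on each group $j<r$ and zero on group $r$. This gives
$$\mu_1(A)\ge(1-\nu)w\big(1+(r-2)\varrho\big)\ge(1-\nu)w\big(1+r\beta^2/6\big). \tag{8}$$

**Part (a).** Put $\eta=\epsilon/d$ and $\nu=\epsilon$, and suppose that $w<1/d$. We first show that, under $P_0$, every $A'=A+\Delta\in[-1,1]^{n\times n}$ that differs from $A$ in at most an $\eta$ fraction of entries satisfies
$$\mu_1(A')\le(1+\epsilon)w+C_1\eta\sqrt{\log(1/\epsilon)} \tag{9}$$
for an absolute constant $C_1$.

Fix a unit vector $v$, and let $\bar v_j$ be its mean on group $j$. Put $u=Av$ and $m=\sum_jw_j^2\bar v_j^2\le w$, so that $\|u\|^2\le(1+\epsilon)m$. Let $\tilde v$ equal $w_j\bar v_j/w$ on group $j$. Then
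$$|\tilde v|\le w^{-1/2},\qquad\|\tilde v\|^2\le\langle v,\tilde v\rangle=m/w,\qquad\|v-\tilde v\|^2\le1-m/w .$$
In the present normalization, $\Delta$ has operator norm at most $2\sqrt\eta$. Hence $\|\Delta v\|^2\le4\eta$ and
$$2\langle u,\Delta(v-\tilde v)\rangle\le4\sqrt{\eta(1+\epsilon)(w-m)}\le(1+\epsilon)(w-m)+4\eta .$$
Expanding the square gives $\|A'v\|^2\le(1+\epsilon)w+8\eta+2\langle u,\Delta\tilde v\rangle$.

For uniform patterns, $u$ is a Rademacher sum with variance $m\le w$. With $a=2\sqrt{\log(1/\epsilon)}$, Hoeffding's inequality therefore gives
$$\mathbb E\big[u^2\mathbf 1\{|u|>a\sqrt w\}\big]\le Cwe^{-a^2/4}\le C\eta .$$
The rows with $|u|>a\sqrt w$ contribute at most $C\eta$ to $\langle u,\Delta\tilde v\rangle$, by Cauchy–Schwarz. The other rows contribute at most $2a\eta$, because $|u(x)\tilde v(y)|\le a$ there. This proves (9).

Now put $\kappa=(C_1+3)\epsilon\sqrt{\log(1/\epsilon)}$. Choose $w$ with $1-2\kappa\le dw\le1-\kappa$, and set $\beta^2=36\kappa/r$. For small $\epsilon$, we have $d<r\le3d$ and $r\beta^2\le c_0$.

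Under $P_0$, (9) gives $d\mu_1(A')<1-\eta\le f(A')$ for every such $A'$. Thus $A$ is $(d,\epsilon)$-far. Under $P_1$, (8) gives $d\mu_1(A)\ge(1-3\kappa)(1+6\kappa)\ge1$. Thus $\operatorname{srank}(A)\le d$.

A tester therefore separates the two laws with advantage at least $1/3-0.02>1/10$. By Proposition 3.2, its number of queries exceeds
$$\frac{c_0\beta^{-4}}{\log^2(1/\beta)}\ \ge\ \frac{c\,d^2}{\epsilon^2\log^3(d/\epsilon)} .$$

**Part (b).** Take $w\in[C_2\epsilon^2,2C_2\epsilon^2]$, $\beta^2=c_0/r$ and $\nu=c_0/100$. By (7) and (8), the values of $\sigma_1(A)/n$ under the two laws are separated by at least $c\sqrt w$. This exceeds $4\epsilon$ when $C_2$ is a large constant.

The symmetric matrix $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ has order $2n$ and largest eigenvalue $\sigma_1(A)$. An estimate within $\epsilon\cdot2n$ therefore separates the two laws. Since $\beta^{-4}=\Theta(\epsilon^{-4})$, Proposition 3.2 gives the claim. ∎

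## Appendix B: Accuracy Analysis

Here $\ell=\log(1/\delta)$. An event is called *likely* if it fails with probability at most $\delta^5$. Since $\delta$ is small, the quantities $4s$, $2b$ and $RL+1$ are all at most $\delta^{-3}$.

### B.1 Technical Lemmas

**Lemma B.1 (Matrix Bernstein; Tropp, 2015, Corollary 6.2.1).** *Let $Z$ be a random $k_1\times k_2$ matrix with $\|Z\|\le a$ and $\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)\le v$. With probability at least $1-(k_1+k_2)e^{-u}$, the average of $q$ independent draws of $Z$ is within $C(\sqrt{vu/q}+au/q)$ of $\mathbb EZ$ in operator norm.*

We always apply this lemma with $u=10\ell$. The next lemma is the standard regularized covariance bound.

**Lemma B.2.** *Let $\phi$ be a random vector with $\|\phi\|\le1$. Let $\Sigma=\mathbb E\phi\phi^\top$, and let $\hat\Sigma$ be the average of $b$ independent draws of $\phi\phi^\top$. If $\tau,\rho\in(0,1]$ and $b\tau\rho^2\ge50$, then with probability at least $1-(16/\tau)e^{-b\tau\rho^2/5}$,*
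$$(1-\rho)(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq(1+\rho)(\Sigma+\tau I).$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices $X_i$ with $\|X_i\|\le a$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+a/3$, it gives
$$\Pr\Big(\lambda_1\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+at/3}\Big).$$
Put $\psi=(\Sigma+\tau I)^{-1/2}\phi$, so that $\|\psi\|^2\le1/\tau$. Apply the theorem to $X_i=\pm(\psi_i\psi_i^\top-\mathbb E\psi\psi^\top)$ with $a=1/\tau$, $t=\rho b$ and
$$V=(b/\tau)\big(\Sigma(\Sigma+\tau I)^{-1}+e_1e_1^\top\big).$$
Here $b/\tau\le\|V\|\le2b/\tau$ and $\operatorname{tr}V/\|V\|\le2/\tau$, which gives the claim. ∎

**Lemma B.3 (Counting eigenvalues).** *Let $F$ be as in (1), let $z>0$ satisfy $\|QHQ\|\le z/2$, and let $0<\rho\le1/100$. Suppose that $\hat F$ is symmetric and that, for some $\chi\in\{0,1\}$,*
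$$\pm(\hat F-F(z))\preceq\rho\,(zI+\chi F(z)).$$
*Then*
$$\#\{i:\lambda_i(H)>(1+3\rho)z\}\ \le\ \#\{i:\lambda_i(\hat F)>z\}\ \le\ \#\{i:\lambda_i(H)>(1-3\rho)z\}.$$

*Proof.* For $z'>z/2$, the compression of $H-z'I$ to the range of $Q$ is negative definite, and its Schur complement is $F(z')-z'I$. By Sylvester's law of inertia, $H$ and $F(z')$ have equally many eigenvalues above $z'$. By (1), $F(z')$ is nonincreasing in $z'$ in the semidefinite order.

Put $z_\pm=(1\pm3\rho)z$. If $\lambda_i(H)>z_+$, then $\lambda_i(F(z))\ge\lambda_i(F(z_+))>z_+$. Hence $\lambda_i(\hat F)>(1-\chi\rho)z_+-\rho z\ge z$.

If $\lambda_i(\hat F)>z$, then $\lambda_i(F(z_-))\ge\lambda_i(F(z))>\frac{1-\rho}{1+\chi\rho}z\ge z_-$. Hence $\lambda_i(H)>z_-$. ∎

### B.2 Proof of Theorem 4.1

Let $\mu_i\in[0,1]$ denote the target values in either part, and put $N(t)=\#\{i:\mu_i>t\}$. It suffices to prove that
$$N(t+\delta)\le\hat N(t)\le N(t-\delta) \tag{10}$$
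at every grid point $t$. The upper inequality gives $\hat\mu_i\le\mu_i+\delta$. If $\mu_i>2\delta$, the lower inequality at the largest grid point below $\mu_i-\delta$ gives $\hat\mu_i\ge\mu_i-2\delta$. Otherwise, the same bound follows from $\hat\mu_i\ge0$.

We fix a scale $\tau$ and prove (10) on an intersection of $O(L^2)$ likely events. A union bound over the $O(\ell)$ scales then gives the stated success probability.

**Part (a).** Put $\theta=\sqrt\tau$.

*The submatrix.* Apply Lemma B.2 to the rows of $A$ divided by $\sqrt n$. Then apply it to the columns of the row-sampled matrix divided by $\sqrt s$. It is likely that
$$|\mu_i(B)-\mu_i(A)|\le3\rho\,(\mu_i(A)+\tau)\quad\text{for all }i. \tag{11}$$
The positive eigenvalues of $H$ are the nonzero values of $\sqrt{\mu_i(B)}$.

*The pilot.* The matrix in (2) satisfies $\mathbb EZ=H$, $\|Z\|\le s$ and $\mathbb EZ^2\preceq sI$. By Lemma B.1 and the choice of $q$, it is likely that
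$$\|H_l-H\|\le\theta/64\qquad(0\le l\le L).$$
In particular, $G$ exists and $\|G-H\|\le\theta/16$.

Every member of $\mathcal H$ has row norms at most $s^{-1/2}$ and squared Frobenius norm at most $2$. Hence $U$ has $k\le512/\tau$ columns. Moreover, $U=GU\Lambda^{-1}$, where $\Lambda$ is the diagonal matrix of retained eigenvalues. This gives $\|U\|_{2,\infty}\le16/(\theta\sqrt s)$.

Since $Q$ commutes with $G$,
$$QH=GQ+Q(H-G)=GQ+(H-G)-UU^\top(H-G).$$
Using $\|GQ\|\le\theta/16$, we obtain
$$\|QH\|\le\theta/8,\qquad\|QH\|_{2,\infty}\le4/\sqrt s,\qquad\|QH_l\|\le\theta/4. \tag{12}$$

*Projected noise.* Let $X,Y\in\mathbb R^{2s\times k}$ be fixed, with $\|X\|,\|Y\|\le1$ and $\|X\|_{2,\infty}\le16/(\theta\sqrt s)$. Write $X_i,Y_i$ for their rows, viewed as column vectors. Then
$$X^\top ZY=sB_{xy}\big(X_xY_{s+y}^\top+X_{s+y}Y_x^\top\big)$$
has norm at most $32\sqrt s/\theta$. Also,
$$\mathbb E\,(X^\top ZY)(X^\top ZY)^\top\preceq2\sum_{x,y}\big(\|Y_{s+y}\|^2X_xX_x^\top+\|Y_x\|^2X_{s+y}X_{s+y}^\top\big)\preceq2\|Y\|_F^2\,X^\top X\preceq2kI,$$
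and the other second moment obeys the same bound. By Lemma B.1, it is likely that
$$\|X^\top(H_l-H)Y\|\le C\Big(\sqrt{\frac{\ell}{\tau q}}+\frac{\ell\sqrt s}{\theta q}\Big)\le\frac1{8\sqrt s}\le\frac{\rho\theta}8. \tag{13}$$

*The series.* Replacing the copies by $H$ one at a time gives
$$U^\top H_1QH_2\cdots QH_jU-M_j=\sum_{l=1}^j(X^{(l)})^\top(H_l-H)\,Y^{(l,j)},$$
where $X^{(l)}=(QH)^{l-1}U$ and $Y^{(l,j)}=(QH_{l+1})\cdots(QH_j)U$. Given $B$, both matrices are independent of $H_l$. By (12) and the bound on $\|U\|_{2,\infty}$,
$$\|X^{(l)}\|\le(\theta/4)^{l-1},\qquad\|X^{(l)}\|_{2,\infty}\le\frac{16}{\theta\sqrt s}(\theta/4)^{l-1},\qquad\|Y^{(l,j)}\|\le(\theta/4)^{j-l}.$$
Condition on everything except $H_l$, rescale, and apply (13). Doing so for all $l\le j\le L$ gives
$$\|\hat M_j-M_j\|\le j\,\frac{\rho\theta}8\,(\theta/4)^{j-1}.$$
For $j\ge2$, (12) also gives $\|M_j\|\le(\theta/8)^j$. Therefore, for every $z\ge\theta$,
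$$\|\hat F(z)-F(z)\|\le\frac{\rho\theta}8\sum_{j\ge1}j\,4^{1-j}+\theta\sum_{j>L}8^{-j}\le\rho z .$$

Apply Lemma B.3 with $\chi=0$ and $z=\sqrt t$. Since $t<2\tau$, it places $\hat N(t)$ between the numbers of values $\mu_i(B)$ above $t+14\rho\tau$ and above $t-14\rho\tau$.

Recall that $\delta=100\rho\tau\le\tau$. By (11), $\mu_i(A)>t+\delta$ implies $\mu_i(B)>t+88\rho\tau$. Likewise, $\mu_i(A)\le t-\delta$ implies $\mu_i(B)\le t-88\rho\tau$. This proves (10).

One scale uses $(L+1)q=O(\ell^3/(\tau\rho)^2)=O(\ell^3/\delta^2)$ queries, so the total is $O(\ell^4/\delta^2)$.

**Part (b).** Put $\tau'=\tau/64$, $W=(H+\tau'I)^{1/2}$ and $E_l=W^{-1}H_lW^{-1}$. Call a copy *good* if
$$\tfrac12W^2\preceq H_l+\tau'I\preceq\tfrac32W^2 .$$
By Lemma B.2, a copy is bad with probability $p\le\delta^8$. It is therefore likely that all $RL+1$ copies are good. A good copy has $\|E_l\|\le2$, and every copy has $\|E_l\|\le1/\tau'$. Hence $\mathbb E\|E_l\|\le3$.

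*The pilot.* Condition on a good pilot. Since $QH_0=0$, we have $QW^2Q\preceq2\tau'Q$. Thus
$$\|QHQ\|\le\tau',\qquad\|WQW\|\le2\tau'.$$
Put $D=U^\top W^2U$ and $O=WUD^{-1/2}$. The matrix $O$ has orthonormal columns.

*The series.* Consider the normalized product
$$\Xi_j=D^{-1/2}U^\top H_1QH_2\cdots QH_jUD^{-1/2}=O^\top E_1(WQW)E_2\cdots(WQW)E_jO .$$
Its mean is $D^{-1/2}M_jD^{-1/2}$, which has norm at most $(2\tau')^{j-1}$ because $\|\mathbb EE_l\|\le1$.

Let $\Xi_j'$ equal $\Xi_j$ if $H_1,\dots,H_j$ are good, and zero otherwise. Then $\|\Xi_j'\|\le2(4\tau')^{j-1}$. By independence of the copies,
$$\|\mathbb E\Xi_j-\mathbb E\Xi_j'\|\le j\,\frac p{\tau'}\,(6\tau')^{j-1}\le\frac\rho8(\tau/8)^{j-1}\qquad(j\le L).$$
By Lemma B.1 and the choice of $R$, it is likely that the average of the $R$ draws of $\Xi_j'$ is within $\frac\rho8(\tau/8)^{j-1}$ of its mean. When all copies are good, this average equals the average of the draws of $\Xi_j$. Consequently, for every $z\ge\tau$,
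$$\big\|D^{-1/2}(\hat F(z)-F(z))D^{-1/2}\big\|\le\frac\rho4\sum_{j\ge1}8^{1-j}+\sum_{j>L}32^{1-j}\le\rho .$$

By (1), $D=U^\top HU+\tau'I\preceq F(z)+zI$. Lemma B.3 therefore applies with $\chi=1$ and $z=t$. Since $3\rho t\le\delta$, it gives (10).

One scale uses $O(RLb^2)=O(\ell^4/(\tau\rho)^2)=O(\ell^4/\delta^2)$ queries, so the total is $O(\ell^5/\delta^2)$.

In both parts, the query positions depend only on the sampled indices, so the algorithm is non-adaptive. ∎

### B.3 Proof of Theorem 4.2

If $n<2d/\epsilon$, read the whole matrix and compute its stable rank. This takes at most $4d^2/\epsilon^2$ queries.

Otherwise, let $\gamma=c\epsilon/\log(d/\epsilon)$ be the margin from Proposition 3.1. Run Algorithm 1 with $\delta=\gamma/(10d)$. Let $\hat f$ be the mean square of $O(\gamma^{-2})$ uniformly sampled entries. By Theorem 4.1(a) and Hoeffding's inequality, with probability at least $2/3$,
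$$d\,|\hat\mu_1-\mu_1(A)|\le\gamma/5\qquad\text{and}\qquad|\hat f-f(A)|\le\gamma/5 .$$
Accept if and only if $\hat f-d\hat\mu_1\le\gamma/2$.

On this event, a matrix of stable rank at most $d$ is accepted because $f(A)-d\mu_1(A)\le0$. A $(d,\epsilon)$-far matrix is rejected because $f(A)-d\mu_1(A)\ge\gamma$. The number of queries is $O(\delta^{-2}\log^4(1/\delta))=O(d^2\epsilon^{-2}\log^6(d/\epsilon))$. ∎
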